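# The Price of Forward Progress in Energy-constrained Ad-hoc Networks

Claude

*Autonomous unpublished manuscript*

**Abstract—** Kar, Kodialam, Lakshman and Tassiulas gave a logarithmically competitive algorithm for capacity maximization in energy-constrained networks. They proposed to keep its distributed version loop-free by making every hop approach the destination. We determine what this rule costs when $n$ nodes have equal batteries, messages are short, and any node can reach any other at energy $d^\kappa$, where $d$ is the distance and $\kappa\ge2$ is fixed. For nodes placed uniformly at random in a square, the best competitive ratio under the rule is $\Theta((\log n/\log\log n)^\kappa)$ with high probability. For worst-case placements in the plane it is $\Theta(n^\kappa)$. Both lower bounds hold even for off-line algorithms. If distance is replaced by an arbitrary fixed ranking of the nodes, the worst-case ratio is still $\Omega(n)$. However, for one destination and a polynomially bounded range of link energies, we construct a random ranking with ratio $2^{O(\sqrt{\log n})}$ against traffic that does not depend on the ranking.

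## I. INTRODUCTION

A battery-powered network can carry only a finite amount of data, and that amount depends on how messages are routed. The algorithm CMAX of Kar et al. [1] prices each link by its energy and by the depletion of its transmitter, and rejects messages whose cheapest path is too expensive. For short messages it is $O(\log n\rho)$-competitive, where $\rho$ is the ratio of the largest link energy to the smallest.

For large networks, [1] proposes a hop-by-hop version, D-CMAX, in which nodes hold different views of the residual energies. Inconsistent views can create loops. The suggested remedy is to require progress at every hop, for instance in geographic distance to the destination. No competitive bound is given for this version.

One might hope to recover the logarithmic bound with better energy information or better link weights. We show that geographic progress rules this out, even for uniformly random placements. CMAX is $O(\log n)$-competitive on these networks, while the optimal ratio under geographic progress is $\Theta((\log n/\log\log n)^\kappa)$. The largest empty regions account for a loss of order $(\log n)^{\kappa/2}$. The true loss is almost the square of this, and it comes from chains of about $\log n/\log\log n$ nodes that start by leading away from the destination.

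We then ask whether another measure of progress can do better on arbitrary placements, where geographic distance loses $\Theta(n^\kappa)$. Every fixed measure loses $\Omega(n)$ on some network. For traffic to one base station and $\rho\le n^{O(1)}$, a suitably randomized measure loses only $n^{o(1)}$.

Section II reviews earlier work and Section III defines the problem. Section IV treats geographic progress, and Section V treats other rankings. Section VI concludes. The proofs are in the appendices.

## II. RELATED WORK

The analysis of CMAX adapts the exponential costs of Awerbuch, Azar and Plotkin [2]. It remains valid when paths are restricted, but it then compares the algorithm with an equally restricted optimum. Our benchmark is the unrestricted optimum.

Forwarding toward the destination underlies geographic protocols such as GPSR [3] and their variants with virtual coordinates [4]. Wan et al. [5] determine the transmission radius at which greedy forwarding succeeds in a random network. It is of order $\sqrt{\log n}$ at unit density. Gao and Zhang [6] study the conflict between short paths and balanced load, and Subramanian et al. [7] study the throughput of geographic routing around holes. To our knowledge, the competitive ratio under forward progress with distance-dependent energies has not been determined before. Our upper bound borrows hierarchical admission control from work on meshes [8], and random waypoints from Busch et al. [9].

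Chiesa et al. [10] show that fixed per-destination acyclic routing can lose $\Omega(n)$ in wired networks. Theorem 3(a) is their argument in our model, and we include it for comparison. Bessy et al. [11] study how much reachability one vertex ordering can preserve.

The closest work to Theorem 3(b) is by Haeupler, Jiang and Saranurak [12]. They approximate the maximum flows of a directed graph within $n^{o(1)}$ by an acyclic graph with $n^{o(1)}$ copies of each vertex and additional dummy vertices. A ranking allows neither copies nor dummies. We use their recursion on expander hierarchies [13], and replace the dummies by cut-matching flows [14], [15]. The new step is to let nearby nodes act as the copies.

## III. THE FORWARD ROUTING PROBLEM

### A. System Model

The nodes are $n$ distinct points of a metric space, which is the Euclidean plane unless stated otherwise. Each node starts with one unit of energy. Sending a message of length $l$ from $i$ to $j$ costs node $i$ the energy $le_{ij}$, where $e_{ij}=d(i,j)^\kappa$. Reception is free. The exponent $\kappa\ge2$ is fixed, constants may depend on it, and $n$ is sufficiently large.

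Let $\rho=e_{\max}/e_{\min}$ and $\lambda=2(n\rho+1)$, and let $\log$ denote the binary logarithm. We keep the assumption of [1] that every message length satisfies

$$l\le \frac1{e_{\max}\log\lambda}.\tag{1}$$

A *random network* consists of $n$ independent uniform points in $[0,\sqrt n]^2$. "With high probability" means with probability $1-o(1)$ over these points. We write

$$\nu=\ln n,\qquad \mu=\nu/\ln\nu .$$

### B. Routing Objectives

Each message, on arrival, is either rejected or sent along one path from its source $s$ to its destination $t$. The *volume* of a set of messages is their total length. Let OPT be the largest volume that can be carried off-line on arbitrary paths, and let ALG be the volume that an algorithm carries. The algorithm is $c$-competitive if $\mathrm{OPT}\le c\,\mathbb E[\mathrm{ALG}]$ for every fixed message sequence.

A path is *geographically forward* if each hop strictly reduces the distance to $t$. A *ranking* for $t$ is a list of all nodes that ends with $t$. A path *respects* the ranking if it is a subsequence of this list.

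A *flow* assigns nonnegative volumes to simple paths. It is *feasible* if no node spends more than one unit of energy.

## IV. GEOGRAPHIC FORWARD PROGRESS

### A. The Example

Let $q\ge1$ be an integer. Place $7q+1$ marks at spacing $1/q$ along the polygonal line

$$(1,0)\to(2,0)\to(2,2)\to(0,2)\to(0,0).$$

The box $[-3,3]^2$ is a *trap* if it contains exactly one node at distance less than $1/(4q)$ from each mark, and no other node. A translate of this configuration scaled by $a$ is an $(a,q)$-trap. Its source is the first node of the chain and its destination is the last. The chain gives a cheap route, but a forward route must begin with a long jump.

### B. The Algorithms

Our first algorithm uses single hops. For a node $s$ and $r>0$, let $b$ be the number of nodes at distance less than $r$ from $s$. Let $z(\delta)$ be the number of nodes at distance in $[r/4,r)$ from $s$ whose nearest neighbor is closer than $\delta$. Define

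$$W(s,r)=\inf_{0<\delta\le r/4}\left[z(\delta)^\kappa+b\,(r/\delta)^{\kappa-1}\right].$$

A *scale* of $s$ is a number $r=2^j$, $j\in\mathbb Z$, such that some node $t$ has $d(s,t)\in[r,2r)$. A message from $s$ to such a node has scale $r$. Put

$$S(\Lambda)=\max_s\sum_{\text{scales } r\le\Lambda \text{ of } s}W(s,r).$$

**Algorithm DIRECT($\Lambda$)**, for messages with $d(s,t)\le\Lambda$

- Step 1. Find the scale $r$ of the message.
- Step 2. Send it in one hop if $s$ has so far spent less than $W(s,r)/(4S(\Lambda))$ on scale $r$. Otherwise reject it.

The second algorithm is for random networks. Divide the region recursively into four equal *dyadic squares*, stopping after $J$ divisions at *cells* of side $R$, where $100\nu\le R^2<400\nu$. A message *belongs* to a dyadic square of side $a$ if the square contains $s$ or $t$ and $d(s,t)\ge4a$. It belongs to at most $h=2(J+1)$ squares.

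Let $R_1=\nu^{0.55}$. For $a=R,2R,\dots,2^JR$ and $r=\min(a,R_1)$, define

$$c(a)=a\,r^{-\kappa-1}(\mu^\kappa+r^2\nu),\qquad \Gamma=R^{\kappa-1}\sum_a c(a)/a .$$

A square $Q$ of side $a$ has *quota* $c(a)/(C_0\Gamma)$, where $C_0$ is a sufficiently large constant. Let $\alpha_Q$ be the volume accepted in Step 3 below that belongs to $Q$, divided by the quota.

A *random route* for a message with $D=d(s,t)>1000R$ is formed as follows. Choose a waypoint uniformly from the part of the region within $D/10$ of the midpoint of $s$ and $t$. Join $s$ to the waypoint and the waypoint to $t$ by straight legs. Mark the points at arc lengths $10R,20R,\dots$ that lie at least $10R$ before the end. For each mark, use a uniformly random node of its cell as a relay.

**Algorithm FMAX**

- Step 1. If $d(s,t)\le1000R$, pass the message to DIRECT($1000R$). Otherwise call the message *distant* and continue.
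- Step 2. Reject it if the accepted distant messages from $s$ already have volume at least $(22R)^{-\kappa}/8$.
- Step 3. Accept it if $\sum_Q\left((2h+2)^{\alpha_Q}-1\right)\le h$, summing over the squares to which it belongs. Otherwise reject it.
- Step 4. Among the possible outcomes of its random route, use one that minimizes $\Phi=\sum_v\exp\left(\sqrt n\,(X_v-2M_v)\right)$.

Here $X_v$ is the energy that $v$ spends as a relay, and $M_v$ is the expectation of that energy under random routes. Both refer to all distant messages accepted so far, including the current one. FMAX is deterministic and, like CMAX, uses global information.

### C. Competitive Bounds

**Theorem 1:** With high probability, a random network has the following properties.

(a) Some message sequence can be carried in full, but geographically forward paths can carry only an $O(\mu^{-\kappa})$ fraction of it, even off-line.

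(b) FMAX uses only geographically forward paths, respects all batteries, and is $O(\mu^\kappa)$-competitive.

(c) If the link energies are changed to $\max(d_0,d(i,j))^\kappa$ for a constant $d_0>0$, then (a) holds with the fraction $O(\nu^{-\kappa/2})$.

The minimum distance in a random network exceeds $1/n$ with high probability, so unrestricted CMAX is $O(\log n)$-competitive there. The simulations of [1] use an energy floor and $\kappa=3$. At constant node density, part (c) gives the lower bound $\Omega(\log^{3/2}n)$ for that model.

**Theorem 2:** DIRECT($\infty$) is $O(n^\kappa)$-competitive on every network. There are networks in the plane with $\rho\le n^{O(1)}$ on which every geographically forward algorithm, even off-line, has ratio $\Omega(n^\kappa)$.

Both theorems are proved in Appendix I.

## V. PROGRESS ALONG A RANDOM RANKING

### A. The Construction

In this section all messages have the same destination $t$. The construction uses an integer $w=2^{O(\sqrt{\log n})}$.

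- Step 1. Form disjoint *teams* of $2w$ nodes so that every node other than $t$ has a team nearby (Lemma 11).
- Step 2. Construct a sequence of teams, each occurring at most $w$ times, whose subsequences can emulate every flow between the teams and $t$ (Lemma 12).
- Step 3. Assign the occurrences of each team to distinct members of that team, uniformly at random.
- Step 4. Rank the unassigned nodes other than $t$ first, then the assigned nodes in the order of their occurrences, and $t$ last.

The ranking is drawn once, without knowledge of the traffic.

### B. Competitive Bound

**Theorem 3:**

(a) There is a network on a line, with $\rho\le n^{O(1)}$ and one destination, on which every algorithm that respects a fixed ranking has ratio $\Omega(n)$.

(b) Consider any network in a metric space with $\rho\le n^{O(1)}$ and one destination. CMAX, restricted to paths that respect the random ranking above, is $2^{O(\sqrt{\log n})}$-competitive against message sequences chosen independently of the ranking.

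The proof is in Appendix II.

## VI. CONCLUDING REMARKS

We determined the optimal competitive ratio under geographic forward progress for random and worst-case placements with equal batteries and power-law energies. No change to the weights or the flooding parameters of D-CMAX can avoid the lower bounds while this rule is in force. The bounds use adversarial traffic, so they do not conflict with the simulations in [1].

We have not optimized constants or running times, and our upper bounds use global information. It remains open whether Theorem 1(c) is tight and whether the bound in Theorem 3(b) can be made polylogarithmic.

## APPENDIX I: PROOFS OF THEOREMS 1 AND 2

We prove the lower bounds first, then analyze DIRECT, and finally FMAX.

**Lemma 4:** In an $(a,q)$-trap, the hops of the chain have length at most $2a/q$. Every geographically forward path from the source to the destination begins with a hop of length at least $a/2$.

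*Proof:* Take $a=1$. The first claim is immediate. For the second, note that $d(s,t)<1+1/(2q)$. Every other node on the first three legs, and every node outside the box, is farther than this from $t$. A forward hop from $s$ must therefore end on the last leg, at distance at least $1-1/(2q)\ge1/2$ from $s$. ■

Offer volume $(q/2a)^\kappa$ from $s$ to $t$, in messages satisfying (1). The chain carries all of it, while forward paths carry at most $(2/a)^\kappa$. The ratio is at least $(q/4)^\kappa$. Taking $a=1$ and $q=\lfloor (n-1)/7\rfloor$, with the leftover nodes at $(4,0),(5,0),\dots$, proves the lower bound of Theorem 2.

For a random network, let $1\le a,q\le\nu$ and take $\Theta(n/a^2)$ disjoint boxes of side $6a$. Put $z=7q+1$ and $A=\pi a^2/(16q^2)$. A given box is a trap with probability

$$p=\frac{n!}{(n-z)!}\Big(\frac An\Big)^z\Big(1-\frac{36a^2}n\Big)^{n-z}=(1+o(1))A^ze^{-36a^2}.$$

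By the same computation, two given boxes are both traps with probability $(1+o(1))p^2$. If $p\ge n^{-0.4}$, Chebyshev's inequality therefore gives at least $\sqrt n$ traps with high probability.

For $a=1$ and $q=\lfloor\mu/40\rfloor$ we have $p=n^{-0.35+o(1)}$, which proves Theorem 1(a). For $a=q=\lfloor\sqrt\nu/10\rfloor$ we have $p=n^{-0.36+o(1)}$. With the energy floor, this chain carries volume $\max(d_0,2)^{-\kappa}$, while forward paths carry $O(\nu^{-\kappa/2})$. This proves Theorem 1(c).

The upper bounds rest on the following estimate.

**Lemma 5:** Let $Z\subseteq B$ be sets of nodes and let $r,\delta>0$. Suppose each path of a family contains a set of hops of total length at least $r/2$, all sent from $B$, such that those sent from $B\setminus Z$ have length at least $\delta$. Then a feasible flow puts volume at most

$$(4/r)^\kappa\left(|Z|^\kappa+|B|(r/\delta)^{\kappa-1}\right)$$

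on the family.

*Proof:* Weight the energy of nodes in $Z$ by $|Z|^{\kappa-1}$, and that of nodes in $B\setminus Z$ by $(r/\delta)^{\kappa-1}$. On each path, one of these two groups sends hops of total length at least $r/4$.

If it is $Z$, there are at most $|Z|$ such hops, and by convexity they cost at least $(r/4)^\kappa/|Z|^{\kappa-1}$. Otherwise they cost at least $\delta^{\kappa-1}r/4$. In both cases a unit of volume uses weighted energy at least $(r/4)^\kappa$. The weighted energy available is at most the expression in parentheses. ■

Consider a path from $s$ that reaches distance at least $r$. Take its first node at distance at least $r$, the last earlier node at distance at most $r/2$, and the hops between them. Any of these hops sent from distance less than $r/4$ has length at least $r/4$. Lemma 5 thus gives

$$\text{volume sent from $s$ to distance at least $r$}\ \le\ (4/r)^\kappa\, W(s,r).\tag{2}$$

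**Lemma 6:** DIRECT($\Lambda$) spends at most $1/2$ at each node. It is $O(S(\Lambda))$-competitive on messages with $d(s,t)\le\Lambda$.

*Proof:* The budgets of a node sum to at most $1/4$, and each is exceeded by at most one message. By (1) and a geometric sum over the scales, these extra messages cost at most $3/\log\lambda\le1/4$.

If $s$ rejects a message of scale $r$, it has already carried volume at least $W(s,r)/(4S(\Lambda)(2r)^\kappa)$ at that scale. By (2), the optimum carries at most $4\cdot8^\kappa S(\Lambda)$ times as much. At every other scale, $s$ carries all that is offered. ■

To finish Theorem 2, take $\delta=r/4$ in the definition of $W$. Each node lies in at most two of the rings $[r/4,r)$, and $s$ has at most $n$ scales. Hence $S(\infty)\le(2n)^\kappa+4^{\kappa-1}n^2=O(n^\kappa)$.

We turn to random networks. Let $\delta_0=\nu^{-0.1}$, and call a node *crowded* if its nearest neighbor is closer than $\delta_0$.

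**Lemma 7:** With high probability, every cell contains between $R^2/2$ and $2R^2$ nodes, and every disc of radius $2R_1$ centered in the region contains $O(\mu)$ crowded nodes.

*Proof:* The first claim follows from Chernoff's bound.

For a cell $Q$, let $Q^+$ be the union of the cells within distance $3R_1$ of $Q$. Its area is $|Q^+|=O(\nu^{1.1})$. Condition on which nodes lie in $Q^+$, assuming there are at most $2|Q^+|$, and reveal their positions one at a time. Call a node *late* if it is closer than $\delta_0$ to an earlier one.

Each node is late with conditional probability at most $2\pi\delta_0^2$. The number of late nodes is therefore dominated by a binomial variable of mean $O(\nu^{0.9})$. It exceeds $30\mu$ with probability at most

$$\left(O(\nu^{0.9})/\mu\right)^{30\mu}=n^{-3+o(1)}.$$

Now take a disc of radius $2R_1$ centered in $Q$. Each crowded node in it is late or is within $\delta_0$ of a late node. Nodes that are not late are at least $\delta_0$ apart, so at most nine of them lie within $\delta_0$ of any point. The disc thus has at most $300\mu$ crowded nodes. A union bound over the cells completes the proof. ■

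From now on we assume the conclusions of Lemma 7. Opposite corner cells are nonempty, so $e_{\max}\ge n$, and (1) gives $l\le1/n$. If $B$ is the set of nodes in a disc of radius at most $2R_1$ and $r\le R_1$, then

$$|B|(r/\delta_0)^{\kappa-1}=O(\nu^{1.1+0.65(\kappa-1)})=O(\nu^{\kappa-0.25}).\tag{3}$$

**Lemma 8:**

(i) $S(1000R)=O(\mu^\kappa)$, and $W(s,R)=O(\mu^\kappa)$ for every $s$.

(ii) In any feasible routing, the messages belonging to a square of side $a$ have volume $O(c(a))$.

(iii) $\nu\le\Gamma=O(\nu^{\kappa-0.05})$.

*Proof:* (i) Take $\delta=\min(\delta_0,r/4)$. The terms $z(\delta)$ count only crowded nodes, each at most twice, so their $\kappa$-th powers sum to $O(\mu^\kappa)$. There are $O(\log\nu)$ scales between $4\delta_0$ and $1000R$, and by (3) their remaining terms sum to $o(\mu^\kappa)$.

All but $O(1)$ of the nodes within $8\delta_0$ of $s$ are crowded. So there are $O(\mu)$ scales below $4\delta_0$, each with $b=O(\mu)$. Their remaining terms sum to $O(\mu^2)=O(\mu^\kappa)$. The bound on $W(s,R)$ follows from (3) with $\delta=\delta_0$.

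(ii) Let $r=\min(a,R_1)$. Cover the boundary of the square by $O(a/r)$ discs of radius $r/2$ centered on that boundary. Draw each hop as a segment. The path of a message belonging to the square meets one of the discs, with center $x$ say, and it has an endpoint at distance at least $r$ from $x$. Its hops that come within $r$ of $x$ therefore have total length at least $r/2$.

The paths for which all these hops are sent from within $2r$ of $x$ have volume $O(\mu^\kappa/r^\kappa)$. This follows from Lemma 5 and (3), with $Z$ the crowded nodes within $2r$ of $x$.

A node at distance $D>2r$ from $x$ can send volume at most $(2/D)^\kappa$ on such hops. There are $O(4^jr^2)$ nodes within distance $2^jr$ of $x$, and $O(\nu)$ relevant values of $j$. These nodes contribute $O(r^{2-\kappa}\nu)$ in total. Summing over the discs gives $O(c(a))$.

(iii) The term $a=R$ is at least $\nu$. The terms with $a\le R_1$ decrease geometrically and sum to $O(\mu^\kappa/\nu+\nu)$. Since $R/R_1=O(\nu^{-0.05})$, the other $O(\nu)$ terms sum to

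$$O\left(\mu^\kappa(R/R_1)^{\kappa+1}+\nu^2(R/R_1)^{\kappa-1}\right)=O(\nu^{\kappa-0.05}).\qquad■$$

The next lemma is the argument of [1], [2], stated for general resources and a fractional benchmark.

**Lemma 9:** Let resources $u$ have capacities $b_u$ and current utilizations $\alpha_u$. A message of length $l$ has a set of options, and option $P$ consumes $la^P_u$ of resource $u$. Suppose each option has at most $h'$ nonzero coefficients, all in $[A/\rho',A]$. Let $\lambda'=2(h'\rho'+1)$, and suppose $l\le\min_ub_u/(A\log\lambda')$.

Accept a message on an option of least weight $\sum_ua_u^P(\lambda'^{\alpha_u}-1)$ if this weight is at most $h'A$, and reject it otherwise. Then no capacity is exceeded, and every fractional solution has volume at most $1+2\log\lambda'$ times the accepted volume.

*Proof:* Every resource of an accepted option has $\lambda'^{\alpha_u}\le\lambda'/2$. Thus $\alpha_u\le1-1/\log\lambda'$, and the message fits.

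Since $2^x-1\le x$ on $[0,1]$, accepting the message raises $Y=\sum_ub_u(\lambda'^{\alpha_u}-1)$ by at most $2h'Al\log\lambda'$. Every option of a rejected message has final weight above $h'A$. A fractional solution therefore carries rejected volume at most $Y/(h'A)$, where $Y$ has its final value. ■

Step 3 of FMAX is this rule with $A=\rho'=1$ and $h'=h$. The quotas are at least $\nu^{-O(1)}$ and $l\le1/n$, so the lemma applies.

**Lemma 10:** FMAX uses geographically forward paths and spends at most one unit of energy at each node.

*Proof:* Along the two legs of a random route, the direction of travel is within an angle $2\arcsin(1/5)$ of the direction to $t$. The distance to $t$ therefore falls by at least $9R$ from $s$ to the first mark, between marks, and from the last mark to $t$. Each relay is within $\sqrt2R$ of its mark. Hence every hop is forward and has length at most $22R$.

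Fix a cell $F$. It contains at most one mark of any route. Consider the accepted distant messages whose first leg can meet $F$, and group them by $R+d(s,F)\in[a,2a)$, where $a=2^jR$. Such a message has $D\ge a/2$, so it belongs to the square of side $a'=\max(R,a/8)$ containing $s$. Only $O(1)$ squares occur for each $a$. By the quotas, the group has volume $O(c(a')/(C_0\Gamma))$.

The waypoint is uniform on a set of area $\Omega(D^2)$ within distance $D$ of $s$. The direction of the first leg thus has bounded density, and the leg meets $F$ with probability $O(R/a')$. Second legs are treated in the same way, using $t$. The expected volume relayed in $F$ is therefore

$$O\Big(\frac R{C_0\Gamma}\sum_a\frac{c(a)}a\Big)=O(R^{2-\kappa}/C_0).$$

A node of $F$ relays an expected share of at most $2/R^2$, at energy at most $(22R)^\kappa$ per unit. So $M_v\le1/16$ if $C_0$ is large enough.

The energy $x$ that one random route adds to $X_v$ satisfies $\sqrt n\,x\le1$. Hence $\mathbb E\,e^{\sqrt nx}\le e^{2\sqrt n\,\mathbb Ex}$, and some outcome does not increase $\Phi$. It follows that $\Phi\le n$ throughout, and

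$$X_v\le2M_v+\nu/\sqrt n\le1/4 .$$

By Step 2, the first hops of distant messages cost a source at most $1/8+o(1)\le1/4$. DIRECT spends at most $1/2$. ■

It remains to bound OPT. We divide its messages into three groups.

1. Those passed to DIRECT have volume $O(\mu^\kappa)\,\mathrm{ALG}$, by Lemmas 6 and 8(i).
2. A source that rejects in Step 2 has carried volume $\Omega(R^{-\kappa})$. By (2) and Lemma 8(i), the optimum carries distant volume $O(\mu^\kappa R^{-\kappa})$ from it. This group also has volume $O(\mu^\kappa)\,\mathrm{ALG}$.
3. By Lemma 8(ii), the messages that reach Step 3 satisfy all quotas after being scaled down by a factor $O(\Gamma)$. By Lemmas 9 and 8(iii), their volume is $O(\Gamma\log\nu)\,\mathrm{ALG}=o(\mu^\kappa)\,\mathrm{ALG}$.

This proves Theorem 1(b).

## APPENDIX II: PROOF OF THEOREM 3

For part (a), put $t$ at $0$ and the other nodes at $1+j/n^2$, $1\le j<n$. Let $s$ be the node ranked just before $t$. It must transmit directly, so it delivers volume at most $1$. Without the ranking, it can send volume $2^{-\kappa}$ through each of the other $n-2$ nodes.

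For part (b), let $w$ be given by Lemma 12 below for the given $n$ and $\rho$, and put $k=4w\le n-1$. For $x\ne t$, let $r_x$ be the least radius of a closed ball about $x$ that contains at least $k$ nodes other than $t$. Note that $r_y\le r_x+d(x,y)$.

**Lemma 11:** There are disjoint teams of $2w$ nodes, none containing $t$, and a team $T(x)$ for every $x\ne t$, with two properties. All of $T(x)$ lies within $4r_x$ of $x$, and each team equals $T(x)$ for at most $k$ nodes $x$.

*Proof:* We start with the standard greedy selection of disjoint balls. Let $B_x$ consist of $k$ nodes other than $t$ within $r_x$ of $x$. Scan the nodes by increasing $r_x$, and make $x$ a center if $B_x$ is disjoint from the sets of all earlier centers. Attach each $x$ to a center $c$ with $B_x\cap B_c\neq\emptyset$ and $r_c\le r_x$. Then $d(x,c)\le2r_x$.

Sort the nodes attached to $c$ by $r_x$ and cut them into blocks of $k$, the last possibly shorter. The *pool* of the first block is $B_c$, and the pool of any later block is the preceding block. The pool of the block containing $x$ lies within $4r_x$ of $x$.

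Every pool has $k$ nodes, and every node is in at most two pools. By Hall's theorem we can choose disjoint subsets of size $k/2$, one from each pool. These are the teams. ■

**Lemma 12:** For $\rho\le n^{O(1)}$ there is an integer $w=2^{O(\sqrt{\log n})}$ with the following property. Take any network with at most $n$ nodes, unit batteries, a destination $t$, and arbitrary link energies of ratio at most $\rho$. There is a sequence of its nodes, each occurring at most $w$ times, such that every feasible flow to $t$ can be replaced by a flow along subsequences. The new flow sends the same volume from each source and uses energy at most $w$ at each node.

*Proof:* The recursion in the last step follows [12].

*Reduction to capacities.* A link has class $c$ if its energy lies in $(2^{-c-1}e_{\max},2^{-c}e_{\max}]$. Form a digraph $H$ with an arc $i\to(i,c)$ for each class present at $i$, and an arc $(i,c)\to j$ for each link $(i,j)$ of that class. Give these arcs capacity $2^{c+1}$, measuring volume in units of $1/e_{\max}$.

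A feasible flow obeys these capacities. Conversely, a flow of congestion $g$ in $H$ uses energy at most $2g(1+\log\rho)$ at each node. The total capacity and the number of vertices are at most $U=4n^2\rho$. It suffices to construct a sequence for $H$ with multiplicity and congestion $2^{O(\sqrt{\log U})}$, and then delete the vertices $(i,c)$.

*Levels.* Let $\phi=2^{-\sqrt{\log U}}/(2\log U)$. We give each arc a level, and write $H_i$ for the graph of arcs of level at most $i$. For a strong component $C$ of $H_i$, let $\deg(v)$ be the capacity of the level-$i$ arcs inside $C$ incident with $v$. We require, for every $X\subset C$,

$$\mathrm{cap}_{H_i}(X\to C\setminus X)\ge\phi\min\{\deg(X),\deg(C\setminus X)\}.\tag{4}$$

Start with all arcs at level 1. While (4) fails, raise the arcs of $H_i$ in the violating cut to level $i+1$. Charge their capacity to the endpoints of level-$i$ arcs on the side with fewer vertices, at rate at most $\phi$ per unit of capacity.

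The components of $H_i$ only split, and a charged endpoint's component at least halves. Each endpoint is thus charged at most $\log U$ times at level $i$. The capacity ever placed at level $i+1$ is therefore at most $2\phi\log U=2^{-\sqrt{\log U}}$ times that ever placed at level $i$. So the process stops, with at most $1+\sqrt{\log U}$ levels.

*Mixing.* Fix $i$ and $C$, and put $\deg(v)$ tokens at each $v\in C$. Their number $\tau$ is even. If $\tau=0$, let $M_C$ be the empty sequence. Otherwise we use the cut-matching argument of [14], [15].

Split the tokens into two halves. By (4) and the max-flow min-cut theorem, there are acyclic integral flows of congestion $\lceil1/\phi\rceil$ in $H_i[C]$ that match each half to the other. Their paths are subsequences of two topological orders of $C$, and they define a permutation $\pi$ of the tokens.

Initially each token holds one unit of its own commodity. In a *round*, each token $u$ sends half of its holdings to $\pi(u)$. Let $\xi_u$ be its vector of holdings minus the uniform vector, so that $\sum_u\xi_u=0$. A round lowers $\Psi=\sum_u\|\xi_u\|^2$ by $\frac14\sum_u\|\xi_u-\xi_{\pi(u)}\|^2$.

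To choose the halves, let $p_u$ be the inner product of $\xi_u$ with a common standard Gaussian vector. By the Paley–Zygmund inequality and Gaussian tail bounds, with positive probability

$$\sum_up_u^2\ge\Psi/2\quad\text{and}\quad(p_u-p_v)^2\le O(\log\tau)\|\xi_u-\xi_v\|^2\ \text{ for all }u,v.$$

Fix such an outcome and split at a median $\bar p$. Then

$$\sum_u(p_u-p_{\pi(u)})^2\ge\sum_u(p_u-\bar p)^2\ge\sum_up_u^2,$$

so the round lowers $\Psi$ by $\Omega(\Psi/\log\tau)$. After $O(\log^2U)$ rounds, every token holds at least $1/(2\tau)$ of every commodity.

Concatenate the topological orders of all rounds, and let $M_C$ be two copies of the result. Consider supplies and demands of equal total, each at most $\deg(v)$ at $v$. The first copy can spread the supplies uniformly over the tokens, and the second can collect the demands. This routes them along subsequences of $M_C$ with congestion $O(\phi^{-1}\log^2U)$.

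*Recursion.* For each strong component $C$ of $H_i$ we define a sequence $\Sigma_i(C)$. We show that any path flow of congestion 1 in $H_i[C]$ can be rerouted along its subsequences, keeping the volume that starts and ends at each vertex. For $i=0$, the component and its sequence are a single vertex.

For $i\ge1$, let $V$ concatenate the sequences of the components of $H_{i-1}$ inside $C$, in topological order. A flow of congestion 1 in $H_{i-1}[C]$ can be rerouted along $V$. To do so, reroute its pieces inside each component by induction, keep the arcs between components, and rejoin the pieces. Now set

$$\Sigma_i(C)=V\,M_C\,V .$$

Paths without level-$i$ arcs use the first $V$. For every other path, the part before its first level-$i$ arc uses the first $V$, and the part after its last such arc uses the second. The remaining supplies and demands are at most $\deg(v)$ at each $v$, so they can use $M_C$.

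Both multiplicity and congestion obey $g_i\le2g_{i-1}+O(\phi^{-1}\log^2U)$ with $g_0=1$, so they are $2^{O(\sqrt{\log U})}$. Finally, concatenate the sequences of the strong components of $H$ in topological order, reroute as for $V$, and erase cycles from the resulting walks. ■

We now prove part (b). The *team network* has the teams and $t$ as its nodes, with unit batteries. The energy of a link is the $\kappa$-th power of the largest distance between members of its two ends. These energies lie in $[e_{\min},e_{\max}]$. Step 2 of the construction applies Lemma 12 to this network.

Take a path from $s$ to $t$ in the optimal routing, and put $x_0=s$. Stop at $x_j$ if $x_j=t$ or $d(x_j,t)<r_{x_j}$. Otherwise let $x_{j+1}$ be the first later node at distance at least $r_{x_j}$ from $x_j$, and put $\Delta_j=d(x_j,x_{j+1})$. Fewer than $k$ nodes transmit between $x_j$ and $x_{j+1}$. One of them, $y_j$, therefore sends a hop of length at least $\Delta_j/k$. If the process stops at index $m$, replace the path by

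$$s\to T(y_0)\to\cdots\to T(y_{m-1})\to t .$$

Since $d(x_j,y_j)<r_{x_j}$ and $r_{y_j}\le2r_{x_j}$, the team $T(y_j)$ lies within $9r_{x_j}\le9\Delta_j$ of $x_j$. If $x_{j+1}\ne t$, then $r_{x_{j+1}}\le2\Delta_j$. The link leaving $T(y_j)$ thus has length at most $9\Delta_j+\Delta_j+18\Delta_j=28\Delta_j$, also when it ends at $t$.

This link costs at most $(28k)^\kappa$ times what $y_j$ spent on the original path. By Lemma 11, each team spends at most $K=k(28k)^\kappa$ over all paths. Erasing loops among the teams only lowers this amount.

For the first hop, let $d_s=\min(r_s,d(s,t))$. Every original path from $s$ has a hop of length at least $d_s/k$ sent from within distance less than $d_s$ of $s$. Fewer than $k$ nodes lie there, so the volume from $s$ is at most $k(k/d_s)^\kappa$. The new first hop has length at most $9d_s$, so $s$ spends at most $K$ on first hops.

Divide all volumes by $K$. The parts of the routes that start at teams now form a feasible flow in the team network. Reroute this flow by Lemma 12, and replace each occurrence of a team by the member assigned to it. The first hops can be reattached, because the volume starting at each team is unchanged.

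Discard the flow of every source that was assigned an occurrence. This happens to each source with probability at most $1/2$. The remaining paths respect the ranking, and no node spends more than $w$. Dividing by $w$ gives a feasible flow that respects the ranking and the offered volumes, with expected volume at least $\mathrm{OPT}/(2wK)$.

Restricted CMAX is the rule of Lemma 9, with the batteries as resources, the paths that respect the ranking as options, $h'=n$, $A=e_{\max}$ and $\rho'=\rho$. Therefore

$$\mathrm{OPT}\le2wK(1+2\log\lambda)\,\mathbb E[\mathrm{ALG}]=2^{O(\sqrt{\log n})}\,\mathbb E[\mathrm{ALG}],$$

which proves Theorem 3.
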